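# A Short Proof of the Linear-Time (62, 7)-Approximation for Individually Fair $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Individually fair clustering asks for a cheap set of centers that serves every point within its own fair radius. Cui, Feng, and Huang (2026) gave a $(62,7)$-bicriteria approximation for the Euclidean $k$-means version that runs in $O(nd\cdot\mathrm{poly}(k))$ time and succeeds with constant probability. Their argument uses multi-swap local search, a procedure that repairs unfair swaps, and a second fair clustering algorithm for initialization. We prove the same guarantee with single swaps and no such subroutine. The idea is to let each point connect to an anchor for a penalty, and to judge swaps by the penalized cost. The classical single-swap analysis then respects the fairness constraints, and the ratio 62 follows from the Cauchy–Schwarz inequality. The same lemmas yield the initialization. The proof is self-contained.

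## Introduction

In the $k$-means problem, $n$ points of $\mathbb R^d$ are to be served by $k$ centers at minimum total squared distance. A solution of small total cost can still leave some points very far from every center. Jung, Kannan, and Lutz (2020) therefore proposed that each point should have a center at roughly the distance of its $(n/k)$-th nearest neighbor.

Mahabadi and Vakilian (2020) combined this requirement with cost minimization and obtained a bicriteria approximation by multi-swap local search. Algorithms based on linear programming followed (Negahbani and Chakrabarty 2021; Vakilian and Yalçıner 2022). For $k$-median with one common radius, Chi, Guo, and Jia (2025) obtained a $(3+\varepsilon,7)$-approximation by local search. Bateni et al. (2024) adapted the sampled swaps of Lattanzi and Sohler (2019) to fair $k$-means. Their algorithm keeps a center in a zone around each of at most $k$ *anchors*. Its cost ratio is a constant of order 2000, its fairness violation is 6, and its running time has a factor $\log(n\Delta)$, where $\Delta$ is the aspect ratio.

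Cui, Feng, and Huang (2026, Theorem 5) removed that factor and reached a $(62,7)$-approximation. Theirs is the only proof of this guarantee that we know. It has to overcome three obstacles.

1. The current center nearest to an optimal center may lie outside the relevant zone, so the usual test swaps can violate fairness. They restrict the capture relation, group centers into multi-swaps, and repair each multi-swap by enumeration.
2. A fair optimal center need not be the centroid of its cluster. They replace the centroid identity with an inequality that loses a factor of two.
3. The number of rounds depends on the starting cost. They compress the data to a weighted instance and solve it with the algorithm of Vakilian and Yalçıner (2022).

Each obstacle has a short solution. First, we run local search on a *penalized cost*. A cluster whose nearest center lies outside the zone can connect to its anchor instead, so it no longer depends on that center. Second, we keep the centroid identity and use it to split the optimum exactly into a variance part and a displacement part. The extra errors caused by the zones are charged to the displacement part. Finally, the number of rounds is logarithmic in the initial ratio, so a $2^{O(k)}$-approximate start is enough. Oversampling followed by greedy deletion provides one.

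The contributions are as follows.

- We prove that a $(62,7)$-bicriteria approximation can be computed in $O(ndk^5)$ time with probability at least $4/5$ (Theorem 4). This is the full guarantee of Cui, Feng, and Huang, attained by a simpler algorithm.
- The proof invokes no earlier approximation result. One sampling lemma and one capture lemma serve both the local search and the initialization.

**Sources of the ideas.** The greedy anchors come from Jung, Kannan, and Lutz (2020) and Mahabadi and Vakilian (2020), and go back to Plesník (1987). Our search modifies that of Bateni et al. (2024), and it takes from Cui, Feng, and Huang the idea of offering anchors as swap candidates. Capture, the pairing of swaps, and the centroid estimate for reassignment follow Arya et al. (2004), Kanungo et al. (2004), and Gupta and Tangwongsan (2008). The analysis of $D^2$-sampling (Arthur and Vassilvitskii 2007) through cores follows Aggarwal, Deshpande, and Kannan (2009), Lattanzi and Sohler (2019), and Beretta et al. (2023). Greedy deletion was analyzed for $k$-median by Chrobak, Kenyon, and Young (2006).

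Local search on a modified objective is an established technique (Khanna et al. 1998; Cohen-Addad et al. 2022), and Zhang et al. (2019) studied local search for $k$-means with prescribed penalties. What appears to be new is the anchor penalty and its use to reconcile capture with fairness.

## Preliminaries

Let $P\subseteq\mathbb R^d$ have $n\ge k$ points. We write $\rho$ for Euclidean distance, $B(x,r)$ for a closed ball, and $\mu(Q)$ for the centroid of $Q$. Put $\rho(p,C)=\min_{c\in C}\rho(p,c)$ and $\mathrm{cost}(Q,C)=\sum_{p\in Q}\rho^2(p,C)$. Center sets are multisets, and we write $c$ for $\{c\}$. The set $C-c+x$ is obtained by replacing one copy of $c$ with $x$.

A *$D^2$-sample for $C$* is a point $q\in P$ drawn with probability $\rho^2(q,C)/\mathrm{cost}(P,C)$. If the cost is zero, it is an arbitrary point of $P$.

**Definition 1 (Fair Radius).** For $p\in P$, let $\delta(p)$ be the least radius for which $B(p,\delta(p))$ contains at least $\lceil n/k\rceil$ points of $P$.

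**Definition 2 ($\alpha$-Fairness).** A center set $C$ is *$\alpha$-fair* if $\rho(p,C)\le\alpha\delta(p)$ for all $p\in P$.

Fix $\alpha>0$ for which an $\alpha$-fair set of at most $k$ centers in $\mathbb R^d$ exists. Let OPT be the least cost of such a set, and put $r(p)=\alpha\delta(p)$.

**Definition 3 (Bicriteria Approximation).** A set $C$ of at most $k$ centers is a *$(\beta,\eta)$-bicriteria approximation* if it is $\eta\alpha$-fair and $\mathrm{cost}(P,C)\le\beta\cdot\mathrm{OPT}$.

Running times count arithmetic operations, and the radii are supplied with the input. This is explicit in Bateni et al. (2024) and implicit in Cui, Feng, and Huang (2026), whose anchor selection reads $\delta$ at no charge. Our proof works for arbitrary radii $r(p)\ge0$.

**Lemma 1.** *For every finite nonempty $Q\subseteq\mathbb R^d$ and every $x\in\mathbb R^d$,*
$$\mathrm{cost}(Q,x)=\mathrm{cost}(Q,\mu(Q))+|Q|\,\rho^2(\mu(Q),x).$$

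*Proof.* Expand the squares around $\mu(Q)$. The cross terms sum to zero. ∎

Fix an optimal fair solution and assign each point to a nearest center in it. Let $P_1^*,\dots,P_\ell^*$, with $\ell\le k$, be the nonempty clusters. Cluster $P_j^*$ has center $c_j^*$, size $n_j$, and centroid $\mu_j$. For $p\in P_j^*$ put $\sigma_p=\rho(p,\mu_j)$, and define
$$V_j=\sum_{p\in P_j^*}\sigma_p^2,\qquad E_j=n_j\,\rho^2(\mu_j,c_j^*),\qquad V=\sum_jV_j,\qquad E=\sum_jE_j .$$
Lemma 1 gives $\mathrm{OPT}=V+E$.

## Single-Swap Local Search Algorithm

This section shows how to improve a starting solution to a $(62,7)$-approximation. Algorithm 1 selects a set $S_0$ of anchors. Algorithm 2 then performs single swaps that keep a center near each anchor and lower a penalized cost.

**Definition 4 (Zones and Penalized Cost).** The *zone* of an anchor $a\in S_0$ is $Z_a=B(a,5r(a))$. A center set is *feasible* if it meets every zone. For $x\in\mathbb R^d$ and $Q\subseteq P$, put
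$$\varphi(x,C)=\min\Big\{\rho^2(x,C),\ \min_{a\in S_0}\big(\rho^2(x,a)+11\,r(a)^2\big)\Big\},\qquad \Phi(Q,C)=\sum_{p\in Q}\varphi(p,C).$$
The *penalized cost* of $C$ is $\Phi(C)=\Phi(P,C)$.

Zones may overlap. Note that $\Phi(Q,C)\le\mathrm{cost}(Q,C)$.

---

**Algorithm 1: Anchor Selection**

1. Set $S_0\leftarrow\emptyset$, with $\rho(p,\emptyset)=\infty$.
2. While some $p\in P$ has $\rho(p,S_0)>2r(p)$, add to $S_0$ such a point with least $r(p)$.
3. Return $S_0$.

---

**Algorithm 2: Penalized Local Search**

**Input:** The anchors $S_0$, a feasible set $C_0$ of $k$ centers, and a number of rounds $T$.

1. For $i=1,\dots,T$:
   - Draw a $D^2$-sample $q$ for $C_{i-1}$.
   - Consider $C_{i-1}$ and all sets $C_{i-1}-c+x$ with $c\in C_{i-1}$ and $x\in S_0\cup\{q\}$. Let $C_i$ be a feasible one with least $\Phi$.
2. Return the set among $C_0,\dots,C_T$ with least $\mathrm{cost}(P,\cdot)$.

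---

We begin with the points that the sampling step should find.

**Definition 5 (Core).** The *core* of $P_j^*$ is $\{q\in P_j^*:\ n_j\sigma_q^2\le\frac32V_j\}$.

By Markov's inequality, the core has at least $n_j/3$ points. By Lemma 1, each core point $q$ satisfies $\mathrm{cost}(P_j^*,q)\le\frac52V_j$.

**Lemma 2 (Sampling).** *Let $C$ be a center set with $\mathrm{ALG}=\mathrm{cost}(P,C)>0$. Suppose that $\lambda>0$ and $J\subseteq\{1,\dots,\ell\}$ satisfy*
$$\sum_{j\in J}\Big(\mathrm{cost}(P_j^*,C)-\tfrac52V_j\Big)\ge\lambda\cdot\mathrm{ALG}.$$
*Then, with probability at least $\lambda^2/12$, a $D^2$-sample for $C$ lies in the core of some $P_j^*$ with $j\in J$.*

*Proof.* Let $Q$ be the union of these cores, and let $q_j$ be the core point of $P_j^*$ nearest to $C$. Put $X=\sum_{j\in J}\mathrm{cost}(P_j^*,C)$ and $Y=\frac52\sum_{j\in J}V_j$. For $p\in P_j^*$ we have $\rho(p,C)\le\rho(p,q_j)+\rho(q_j,C)$. The triangle inequality in $\ell_2$ therefore gives
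$$\sqrt X\le\sqrt Y+\Big(\sum_{j\in J}n_j\,\rho^2(q_j,C)\Big)^{1/2}\le\sqrt Y+\sqrt{3\,\mathrm{cost}(Q,C)}.$$
Since $Y\le X\le\mathrm{ALG}$, we also have $\sqrt X-\sqrt Y=(X-Y)/(\sqrt X+\sqrt Y)\ge\frac\lambda2\sqrt{\mathrm{ALG}}$. Hence $\mathrm{cost}(Q,C)\ge\lambda^2\mathrm{ALG}/12$. ∎

The next lemma reduces fairness to feasibility.

**Lemma 3 (Anchors).** *Every feasible set is $7\alpha$-fair. Each optimal cluster contains at most one anchor. In particular, $|S_0|\le k$ and Algorithm 1 takes $O(ndk)$ time.*

*Proof.* For $p\in P$, let $a$ be the first anchor selected within distance $2r(p)$ of $p$. The point $p$ was eligible when $a$ was chosen, so $r(a)\le r(p)$. Any center in $Z_a$ is thus within $2r(p)+5r(a)\le7r(p)$ of $p$.

If the anchor $b$ is selected after $a$, then $\rho(a,b)>2r(b)\ge r(a)+r(b)$. Two points $a,b$ of one optimal cluster are at distance at most $r(a)+r(b)$, because the optimal solution is fair. So there are at most $k$ iterations, and each updates the distances to $S_0$ in $O(nd)$ time. ∎

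We can now explain the penalty. Suppose $P_j^*$ contains the anchor $a$, so that $\rho(c_j^*,a)\le r(a)$. A center outside $Z_a$ has squared distance more than $16r(a)^2$ from $c_j^*$. Connecting $c_j^*$ to $a$ costs at most $12r(a)^2$, penalty included. The following lemma extends this comparison to the whole cluster.

**Lemma 4 (Points Outside a Zone).** *If $P_j^*$ contains the anchor $a$ and $x\notin Z_a$, then*

1. $\mathrm{cost}(P_j^*,a)\le\mathrm{cost}(P_j^*,x)+2E_j$;
2. $\mathrm{cost}(P_j^*,a)+11\,n_j\,r(a)^2\le\mathrm{cost}(P_j^*,x)+\frac{25}4E_j$.

*Proof.* Put $r=r(a)$, $w=\rho(\mu_j,x)$, and $e=\rho(\mu_j,c_j^*)$. Then $\rho(\mu_j,a)\le e+r$ and $5r<\rho(x,a)\le w+e+r$. Thus $r\le(w+e)/4$ and $\rho(\mu_j,a)\le(w+5e)/4$. Using $2we\le w^2+e^2$ in the first line, we get
$$\rho^2(\mu_j,a)\le\frac{(w+5e)^2}{16}\le w^2+2e^2,$$
$$\rho^2(\mu_j,a)+11r^2\le\frac{(w+5e)^2+11(w+e)^2}{16}=w^2+\frac{25}4e^2-\Big(\frac w2-2e\Big)^2.$$
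Multiply each line by $n_j$, add $V_j$, and apply Lemma 1. ∎

Fix a feasible set $C$. Its *sites* are the pairs $(c,0)$ for $c\in C$ and $(a,\sqrt{11}\,r(a))$ for $a\in S_0$. Thus $\varphi(x,C)$ is the minimum of $\rho^2(x,y)+h^2$ over all sites $(y,h)$. For $p\in P$, choose a minimizing site $(y_p,h_p)$ and put $t_p=\rho(p,y_p)$. By feasibility, every site $(y,h)$ has a center of $C$ within distance $5h/\sqrt{11}$ of $y$. Therefore
$$\varphi(p,C)=t_p^2+h_p^2,\qquad \rho(p,C)\le t_p+\tfrac5{\sqrt{11}}\,h_p.\tag{1}$$

Call a point *admissible for $j$* if it lies in the zone of the anchor in $P_j^*$. If $P_j^*$ contains no anchor, every point is admissible for $j$. A center set is feasible exactly when it contains an admissible point for every $j$.

**Lemma 5 (Capture).** *Let $C$ be a feasible set of any size. There are centers $c_1,\dots,c_\ell\in C$, not necessarily distinct, such that $c_j$ is admissible for $j$ and*
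$$\sum_j\Phi(P_j^*,c_j)-\Phi(C)\le2V+2\sum_{p\in P}\sigma_pt_p+\tfrac{25}4E.$$

*Proof.* Fix $j$ and let $(y,h)$ be a site attaining $\varphi(\mu_j,C)$. By Lemma 1, connecting all of $P_j^*$ to this site costs
$$K_j=\mathrm{cost}(P_j^*,y)+n_jh^2=V_j+n_j\,\varphi(\mu_j,C).$$
If the site comes from a center admissible for $j$, let $c_j$ be that center. Otherwise let $c_j$ be any center of $C$ admissible for $j$. We claim that
$$\Phi(P_j^*,c_j)\le K_j+\tfrac{25}4E_j.$$
This is immediate if the site comes from an admissible center or from an anchor, since it is then still available in $\varphi(\cdot,c_j)$. In the remaining case, $P_j^*$ contains an anchor $a$ and $y$ is a center outside $Z_a$. Connect all of $P_j^*$ to $a$ and apply Lemma 4(2) with $x=y$.

For each $p\in P_j^*$, the site $(y_p,h_p)$ shows that
$$\varphi(\mu_j,C)\le(\sigma_p+t_p)^2+h_p^2=\varphi(p,C)+\sigma_p^2+2\sigma_pt_p.$$
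Hence $K_j\le\Phi(P_j^*,C)+2V_j+2\sum_{p\in P_j^*}\sigma_pt_p$. Summing over $j$ proves the lemma. ∎

We say that $c_j$ *captures* $j$. A center that captures no index is *lonely*. The usual single-swap argument now applies. Put
$$\varepsilon=\frac{11}{47}-\frac{29}{124}=\frac1{5828}.$$

**Theorem 1.** *Let $C$ be a feasible set of $k$ centers with $\mathrm{ALG}=\mathrm{cost}(P,C)>62\cdot\mathrm{OPT}$. With probability at least $\varepsilon^2/48$, one round of Algorithm 2 turns $C$ into a set of penalized cost at most $(1-\frac\varepsilon{2k})\Phi(C)$.*

*Proof.* **Pairing.** We choose for each $j$ a center $o_j\in C$ that captures no index other than $j$, using each center at most twice. If $c_j$ captures only $j$, take $o_j=c_j$. Suppose $u$ indices remain. They are captured by at most $u/2$ centers, so at least $k-(\ell-u)-u/2\ge u/2$ centers are lonely. Distribute the remaining indices among the lonely centers, at most two to each.

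Assign every point to a nearest center of $C$, and let $j(p)$ be the index of the optimal cluster of $p$. For $c\in C$, put
$$\mathrm{Reassign}(c)=\sum_{p\text{ assigned to }c}\big(\varphi(p,c_{j(p)})-\varphi(p,C)\big).$$
Every summand is nonnegative, and $\sum_{c\in C}\mathrm{Reassign}(c)$ is the left side of Lemma 5.

**The gain of one swap.** Suppose the sample $q$ lies in the core of $P_j^*$. Let $x=q$ if $q$ is admissible for $j$. Otherwise let $x$ be the anchor in $P_j^*$. In both cases $x$ is admissible for $j$, and the core bound together with Lemma 4(1) gives $\mathrm{cost}(P_j^*,x)\le\frac52V_j+2E_j$.

The algorithm considers $C'=C-o_j+x$. This set is feasible, since it contains $x$ and every $c_i$ with $i\ne j$. To bound $\Phi(C')$, serve $P_j^*$ by $x$. A point $p\notin P_j^*$ can become more expensive only if it was assigned to $o_j$, and it then pays at most $\varphi(p,c_{j(p)})$. Hence
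$$\Phi(C)-\Phi(C')\ \ge\ G_j:=\Phi(P_j^*,C)-\tfrac52V_j-2E_j-\mathrm{Reassign}(o_j).$$

**The sum of the gains.** Each center occurs at most twice among the $o_j$. Lemma 5, (1), and $\mathrm{OPT}=V+E$ give
$$\begin{aligned}\sum_jG_j&\ge\sum_{p\in P}\big(t_p^2+h_p^2-4\sigma_pt_p\big)-\tfrac{13}2V-\tfrac{29}2E\\&=\sum_{p\in P}\big((t_p-2\sigma_p)^2+(2\sigma_p)^2+h_p^2\big)-\tfrac{29}2\,\mathrm{OPT}.\end{aligned}$$
By (1), $\rho(p,C)\le(t_p-2\sigma_p)+2\sigma_p+\frac5{\sqrt{11}}h_p$. Since $1+1+\frac{25}{11}=\frac{47}{11}$, the Cauchy–Schwarz inequality shows that the summand for $p$ in the last line is at least $\frac{11}{47}\rho^2(p,C)$. Therefore
$$\sum_jG_j\ge\tfrac{11}{47}\,\mathrm{ALG}-\tfrac{29}2\,\mathrm{OPT}\ge\varepsilon\cdot\mathrm{ALG}.$$

**Sampling.** Let $J=\{j:G_j\ge\varepsilon\,\mathrm{ALG}/(2k)\}$. The other indices contribute at most $\varepsilon\,\mathrm{ALG}/2$, so $\sum_{j\in J}G_j\ge\varepsilon\,\mathrm{ALG}/2$. As $G_j\le\mathrm{cost}(P_j^*,C)-\frac52V_j$, Lemma 2 applies with $\lambda=\varepsilon/2$. With probability at least $\varepsilon^2/48$, the sample lies in a core indexed by $J$. In that event $\Phi$ drops by at least $\varepsilon\,\mathrm{ALG}/(2k)\ge\varepsilon\,\Phi(C)/(2k)$. ∎

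Iterating gives the guarantee for Algorithm 2.

**Theorem 2.** *Let $C_0$ be a feasible set of $k$ centers with $\Phi(C_0)\le M\cdot\mathrm{OPT}$, where $M\ge1$. Set $T=\lceil96\,\varepsilon^{-3}k\ln(10M)\rceil$. Then Algorithm 2 takes $O(ndk^3T)$ time and returns a $(62,7)$-bicriteria approximation with probability at least $9/10$.*

*Proof.* Each round examines $O(k^2)$ sets in $O(ndk)$ time each. Every $C_i$ is feasible, so the output is $7\alpha$-fair by Lemma 3.

Let $X_i=\Phi(C_i)$ if all of $C_0,\dots,C_i$ have cost greater than $62\cdot\mathrm{OPT}$, and let $X_i=0$ otherwise. Since $\Phi$ never increases, Theorem 1 gives
$$\mathbb E[X_{i+1}]\le\Big(1-\frac{\varepsilon^3}{96k}\Big)\mathbb E[X_i].$$
Thus $\mathbb E[X_T]\le\mathrm{OPT}/10$. If the output has cost greater than $62\cdot\mathrm{OPT}$, then (1) and Cauchy–Schwarz give $X_T=\Phi(C_T)\ge\frac{11}{36}\mathrm{cost}(P,C_T)>\mathrm{OPT}$. By Markov's inequality, this has probability at most $1/10$. (When $\mathrm{OPT}=0$, it has probability zero.) ∎

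## Initialization by Oversampling and Deletion

Theorem 2 depends on the starting solution only through $\ln M$. To remove $n$ and $\Delta$ from the number of rounds, it is enough to achieve $M=2^{O(k)}$. Algorithm 3 does this by opening $O(k)$ centers and then closing the surplus one at a time.

---

**Algorithm 3: Initialization**

1. Set $C\leftarrow S_0$.
2. Repeat $480k$ times: draw a $D^2$-sample for $C$ and add it to $C$.
3. While $|C|>k$, replace $C$ with a feasible set $C-c$ of least $\Phi$, where $c\in C$.
4. Return $C$.

---

The first lemma is a version of the oversampling bound of Aggarwal, Deshpande, and Kannan (2009). Here it follows directly from Lemma 2.

**Lemma 6.** *With probability at least $9/10$, we have $\mathrm{cost}(P,C)\le5\cdot\mathrm{OPT}$ after Step 2.*

*Proof.* Suppose the current cost ALG exceeds $5\cdot\mathrm{OPT}$, and let $J$ index the cores that contain no point of $C$. For $j\notin J$ we have $\mathrm{cost}(P_j^*,C)\le\frac52V_j$. So the sum in Lemma 2 is at least $\mathrm{ALG}-\frac52V\ge\mathrm{ALG}/2$, and the next sample hits a new core with probability at least $1/48$.

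A new core is hit at most $k$ times. Hence the expected number of samples drawn while the cost exceeds $5\cdot\mathrm{OPT}$ is at most $48k$. By Markov's inequality, all $480k$ samples are of this kind with probability at most $1/10$. ∎

**Lemma 7.** *If $C$ is feasible and $|C|>k$, then for some $c\in C$ the set $C-c$ is feasible and $\Phi(C-c)\le2\,\Phi(C)+7\cdot\mathrm{OPT}$.*

*Proof.* Apply Lemma 5 and delete a lonely center $c$, which exists because $|C|>\ell$. All of $c_1,\dots,c_\ell$ remain, so $C-c$ is feasible. Since $2\sigma_pt_p\le\sigma_p^2+t_p^2\le\sigma_p^2+\varphi(p,C)$,
$$\Phi(C-c)\le\sum_j\Phi(P_j^*,c_j)\le2\,\Phi(C)+3V+\tfrac{25}4E\le2\,\Phi(C)+7\cdot\mathrm{OPT}.\qquad∎$$

**Theorem 3.** *Algorithm 3 takes $O(ndk^3)$ time and returns a feasible set $C_0$ of $k$ centers. With probability at least $9/10$, it satisfies $\Phi(C_0)\le12\cdot2^{480k}\cdot\mathrm{OPT}$.*

*Proof.* After Step 2 the set $C$ contains $S_0$, so it is feasible. By Lemma 7, every deletion in Step 3 is possible and at most doubles $\Phi(C)+7\cdot\mathrm{OPT}$. There are at most $480k$ deletions, because $|S_0|\le k$. In the event of Lemma 6, this quantity is at most $12\cdot\mathrm{OPT}$ before the first deletion. Each deletion examines $O(k)$ sets in $O(ndk)$ time each, and these steps dominate the running time. ∎

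Combining the two sections gives the main theorem.

**Theorem 4.** *With probability at least $4/5$, a $(62,7)$-bicriteria approximation for individually fair $k$-means can be computed in $O(ndk^5)$ time, independently of the aspect ratio.*

*Proof.* Run Algorithm 1, then Algorithm 3, and then Algorithm 2 with the value of $T$ that Theorem 2 prescribes for $M=12\cdot2^{480k}$. Then $T=O(k^2)$, so the total time is $O(ndk^5)$. By Theorems 2 and 3, the success probability is at least $(9/10)^2>4/5$. ∎

## Conclusion

Once points may connect to anchors for a penalty, single swaps suffice for a linear-time $(62,7)$-approximation of individually fair $k$-means. The output consists of data points and is always $7\alpha$-fair, while its cost is compared with the best fair centers anywhere in $\mathbb R^d$. We chose the parameters to keep the proof short. The constant in the number of rounds is very large, and we make no claim about practical performance. It would be interesting to know whether another penalty gives a smaller fairness violation with an equally short analysis.
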